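\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Path following in hyperbolic programming of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The central path of a semidefinite program of fixed size lies on an algebraic
curve of bounded degree. We show that hyperbolic programs of fixed degree do not
have this property, even approximately. Given $k$ and a bound on the width of a
multiplicative neighborhood of the path, we construct a program of degree five in
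$O(k^3)$ variables in which traversing the neighborhood takes at least
$2^k/(D+1)^4$ algebraic arcs of degree $D$. In degree nine, the same holds with
integer coefficients polynomial in $k$, for widths up to $2^{2^k}$, before an
accuracy $\eps$ with $\log\log(1/\eps)=O(k)$ is reached. Thus methods that follow
the path along arcs of polynomial degree cannot always attain the precision used
in exact computation within polynomially many steps, even in fixed degree.
\end{abstract}

\maketitle

\section*{Introduction}

A linear matrix inequality of fixed size can be solved exactly in polynomial
time, whatever the number of variables \cite{PK,HNS}. There is a geometric reason
for this. Symmetric $d\times d$ matrices form a space of dimension
$\binom{d+1}{2}$, so the size $d$ bounds the algebraic complexity of the feasible
set, of the optimizer and of the central path.

Naldi and Plaumann \cite{NP} developed exact methods for \emph{hyperbolic
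programming}, where the determinant is replaced by any hyperbolic polynomial $f$
of degree $d$ in $n$ variables. The degree takes over several roles of the matrix
size: it is the number of eigenvalues, it bounds the multiplicities, and it is the
parameter of the barrier $-\log f$ \cite{Guler}. It does not bound the dimension.
The algorithms of \cite{NP} compute rational univariate representations, whose
length can be exponential in $n$ already for cubics.

A large algebraic degree does not by itself exclude a fast exact algorithm. For
data of bit size $B$, the sign of the optimal value is determined by an
approximation of accuracy $\eps=2^{-Bd^{O(n)}}$ \cite{BPR}. A method whose number
of steps is polynomial in the input size and in $\log\log(1/\eps)$ would
therefore be exact and polynomial in the unit-cost model of \cite{ABKM}. Interior
point methods with long predictor steps are the natural candidates. They solve a
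linear program with $d$ inequalities in $2^{O(d)}$ steps, independently of the
data \cite{ADLNV}. For hyperbolic programs they converge superlinearly near the
optimum under additional assumptions, including sharpness \cite{NT}. For
degenerate semidefinite programs, fractional powers of the path parameter have
been used to restore analyticity and fast local convergence \cite{BM,MST}. We ask
whether path following can give a global bound of this kind for hyperbolic
programs of fixed degree, and show that it cannot.

To state the results, call a feasible point $x$ \emph{$\gamma$-central} if
$\gamma x-y$ lies in the hyperbolicity cone for every feasible $y$ whose objective
value is at most that of $x$. The central path of every self-concordant barrier
with parameter at most $\gamma/4$ consists of such points. We count the arcs in a
trajectory of $\gamma$-central points. An arc may lie on any algebraic curve of
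degree $D$, or be any sum of $D$ terms with real exponents.
\begin{itemize}
\item For every $k\ge2$ and $\gamma\ge1$, there is a program of degree five in
$O(k^3)$ variables on which reducing the optimality gap from $1$ to $\eps$ takes
at least $2^k/(D+1)^4$ arcs, where
$\log\log(1/\eps)=O(k+\log\log(4\gamma))$ (Theorem~\ref{thm:five}). Its
coefficients are exponentially long.
\item In degree nine the same bound holds for one program with integer
coefficients of absolute value $k^{O(1)}$, for all $\gamma\le2^{2^k}$, between the
gaps $2^{-2^k}$ and $2^{-2^{O(k)}}$ (Theorem~\ref{thm:nine}).
\end{itemize}
For $5\times5$ linear matrix inequalities, by contrast, one arc of degree at most
$5^{15}$ contains the central path (Proposition~\ref{prop:bezout}).

The closest earlier results concern linear programs. Allamigeon, Benchimol,
Gaubert and Joswig \cite{ABGJ} constructed central paths with exponentially many
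turns, and Allamigeon, Gaubert and Vandame \cite{AGV} treated all self-concordant
barriers. From these papers and \cite{ADLNV} we take the use of widely separated
scales and the barrier-free description of the path. Their examples need a growing
number of inequalities, hence a growing degree, and exponentially long
coefficients. Paths with infinitely many turns are known for non-algebraic convex
functions \cite{GGK}. The central step here is to approximate a polygon with $2^k$
vertices by a projection of a cone of \emph{constant} degree and polynomial
dimension. Polyhedral constructions such as \cite{BN} spend new inequalities on
each binary digit of the index of a vertex. We store all digits in one point of a
Lorentz cone, each at its own scale.

Our bounds concern methods whose whole trajectory stays $\gamma$-central. They do
not exclude other fast exact algorithms, and we do not treat degrees three and
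four.

Section~\ref{sec:prelim} fixes the model of path following.
Section~\ref{sec:shadows} constructs the quintic cone and estimates its
projection. Section~\ref{sec:HP} derives the two lower bounds and ends with two
examples for comparison.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm. A form $f$ of degree $d$ on $\RR^n$ is
\emph{hyperbolic} with respect to $e$ if $f(e)\neq0$ and $t\mapsto f(x+te)$ is
real-rooted for all real $x$. Let $\Lambda_{++}=\Lambda_{++}(f)$ be the connected
component of $\{f\ne0\}$ containing $e$, and let $\Lambda_+$ be its closure.

\begin{theorem}[G{\aa}rding \cite{Garding}]\label{thm:garding}
The set $\Lambda_{++}$ is an open convex cone, and $f$ is hyperbolic with respect
to each of its points. In particular $f(x)\ne0$ whenever
$\im x\in\Lambda_{++}$.
\end{theorem}

Consequently, the restriction of $f$ to a subspace $V$ meeting $\Lambda_{++}$ is
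hyperbolic with cone $V\cap\Lambda_+$. The cone of a product of forms with a common
direction $e$ is the intersection of their cones.

Let $h$ and $\ell$ be independent linear forms with $h(e)>0$. The associated
\emph{hyperbolic program of degree $d$} is
\begin{equation}\label{HP}
\boxed{\ \ell^*=\min\ \ell(x)\quad\text{s.t.}\quad
x\in\Lambda'_+=\Lambda_+\cap\{h=1\}\ }
\end{equation}
In suitable coordinates $\Lambda'_+$ is the standard section of \cite{NP}. We
always require the sublevel sets of $\ell$ on $\Lambda'_+$ to be bounded, and put
$\gap(x)=\ell(x)-\ell^*$. For $\gamma\ge1$, a point $x\in\Lambda'_+$ is
\emph{$\gamma$-central} if
\[
\gamma x-y\in\Lambda_+\quad\text{for all }y\in\Lambda'_+
\text{ with }\ell(y)\le\ell(x).
\]
This implies $u(x)\ge u(y)/\gamma$ for every linear form $u$ that is nonnegative on
$\Lambda_+$. The next lemma shows that the notion covers both narrow and wide
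neighborhoods of central paths.

\begin{lemma}\label{lem:central}
\begin{enumerate}
\item Every point on the central path of a self-concordant barrier for
$\Lambda'_+$ with parameter $\vartheta\ge1$ is $4\vartheta$-central.
\item Let $x$ be $\gamma$-central and $\lambda\ge1$. If $x'\in\Lambda'_+$ satisfies
$\lambda x'-x\in\Lambda_+$ and $\gap(x')\le\lambda\gap(x)$, then $x'$ is
$\lambda^2\gamma$-central.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\Phi$ be the barrier, $\|\cdot\|_x$ its Hessian norm, and $x$ a point of
the path. If $y$ is feasible and $\ell(y)\le\ell(x)$, then
$\langle\nabla\Phi(x),y-x\rangle\ge0$. This implies
$\|y-x\|_x\le\vartheta+2\sqrt\vartheta\le3\vartheta$ \cite[Thm.~4.2.5]{Nesterov}.
The unit ball of $\|\cdot\|_x$ around $x$ is feasible
\cite[Thm.~4.1.5]{Nesterov}. Hence $x+(x-y)/(3\vartheta)\in\Lambda_+$, and so
$4\vartheta x-y\in\Lambda_+$.

(2) Let $x^*$ be optimal and let $y$ be feasible with $\ell(y)\le\ell(x')$. The
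point $y/\lambda+(1-1/\lambda)x^*$ has gap at most $\gap(x)$. Therefore
$\lambda\gamma x-y\in\Lambda_+$, and so $\lambda^2\gamma x'-y\in\Lambda_+$.
\end{proof}

For instance, if $x$ is on the path and $\|x'-x\|_x\le1/2$, then $2x'-x$ and
$2x-x'$ are feasible, so (2) applies with $\lambda=2$.

A continuous map $\varphi\colon[a,b]\to\RR^n$ is an \emph{arc of order $D$} if
\begin{itemize}
\item its image lies on an irreducible complex algebraic curve of degree at most
$D$, or
\item $a\ge0$ and $\varphi(t)=\sum_{j=1}^Dt^{\alpha_j}v_j$ on $(a,b)$, with
$\alpha_j\in\RR$ and $v_j\in\RR^n$.
\end{itemize}
This includes segments, Taylor and Pad\'e predictors, and truncated Puiseux series.
A \emph{$\gamma$-central trajectory} is a concatenation of finitely many arcs all
of whose points are $\gamma$-central.

\begin{proposition}\label{prop:bezout}
Every compact piece of the central path of $-\log f$ is an arc of order $d^{n-1}$.
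If $f$ is the determinant of a symmetric $d\times d$ pencil, then
$n-1\le\binom{d+1}2$.
\end{proposition}

\begin{proof}
In affine coordinates on $\{h=1\}$, the path satisfies the $n-1$ equations
$f\nabla\ell=\mu\nabla f$, of degree at most $d$ in $(x,\mu)$. Along the path their
Jacobian in $x$ is $\mu f\,\nabla^2(-\log f)$. It is invertible because $\Lambda'_+$
contains no line. So the path lies on one irreducible component of dimension one,
and B\'ezout's inequality applies. The absence of lines also makes the linear part
of the affine pencil injective, which gives the second claim.
\end{proof}

Both lower bounds will follow from counting sign changes.

\begin{lemma}\label{lem:count}
Let $\mu_1>\dots>\mu_J>0$, and let $g$ be a polynomial of degree at most four with
$(-1)^{j}g(x)<0$ for every $\gamma$-central $x$ of gap $\mu_j$. Suppose a
$\gamma$-central trajectory made of arcs of order $D$ leads from gap at least
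$\mu_1$ to gap at most $\mu_J$. Then it has at least $J/(D+1)^4$ arcs.
\end{lemma}

\begin{proof}
Mark the first time at which the gap equals $\mu_j$, for each $j$. Between the last
visit to $\mu_j$ before mark $j+1$ and that mark, $g$ vanishes at a point with gap
in $(\mu_{j+1},\mu_j)$. So if an arc contains $i\ge1$ marks, then $g$ is not
identically zero on it and vanishes at $i-1$ distinct points between the marks. For
an algebraic arc, B\'ezout's theorem gives $i-1\le4D$. For an arc of the second
kind, $g\circ\varphi$ has at most $(D+1)^4$ terms, hence fewer than $(D+1)^4$
positive zeros by Descartes' rule for real exponents. In both cases
$i\le(D+1)^4$.
\end{proof}

\section{Shadows of quintic cones}\label{sec:shadows}

Fix $k\ge2$. For $y=(u,v,z)\in\RR\times\RR\times\RR^k$, put $Q(y)=uv-|z|^2$, and
let $\Lor=\{u,v,Q\ge0\}$ be the Lorentz cone. A \emph{gate} is a block of variables
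$(a,b)\in\RR\times\RR^k$. Take three disjoint finite sets of gates $G_0,G_+,G_-$
and three more variables $w_0,w_+,w_-$. For $\alpha\in\{0,+,-\}$, let
$\partial_\alpha$ be the derivative with respect to $y$ in the direction
\[
B_\alpha=\sum_{(a,b)\in G_\alpha}(a^2,|b|^2,ab)\in\Lor .
\]
We define the quintic form
\[
F=(w_0-\partial_0)(w_+-\partial_+)(w_--\partial_-)\,Q .
\]
It is a mixed characteristic polynomial in the sense of \cite{MSS,Branden}, and its
hyperbolicity follows from the argument used there, which goes back to \cite{LS}.
For $y\in\interior\Lor$, put
\begin{equation}\label{energy}
E_\alpha=\frac{\partial_\alpha Q}{Q}
=\sum_{(a,b)\in G_\alpha}\Bigl(\frac{a^2}{u}+\frac{|ub-az|^2}{uQ}\Bigr).
\end{equation}

\begin{lemma}\label{lem:quintic}
The form $F$ is hyperbolic with respect to the point $e_F$ with
$u=v=w_0=w_+=w_-=1$ and all other coordinates zero. Moreover:
\begin{enumerate}
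\item a point with $y\in\interior\Lor$, all $w_\alpha>0$ and
$\sum_\alpha E_\alpha/w_\alpha<1$ lies in $\Lambda_{++}(F)$;
\item every point of $\Lambda_{++}(F)$ satisfies $y\in\interior\Lor$ and
$E_\alpha\le w_\alpha$ for all $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P(y)$ be a complex polynomial without zeros on the tube
$\{\im y\in\interior\Lor\}$, and let $B\in\Lor$. For $y$ in the tube, all roots of
$t\mapsto P(y+tB)$ have negative imaginary part, so $\im(\partial_BP/P)\le0$. Hence
$wP-\partial_BP$ has no zeros on the tube when $\im w>0$. Apply this three times,
starting from $Q$. It follows that $F(x+te_F)\neq0$ for real $x$ and $\im t>0$.
Since $F$ is real and $F(e_F)=1$, it is hyperbolic.

(1) The set in question contains $e_F$, and it is connected, as one sees by scaling
the gates to zero. On this set
\[
F=w_0w_+w_-Q\,\Bigl(1-\sum_\alpha\frac{E_\alpha}{w_\alpha}\Bigr)
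+w_0\partial_+\partial_-Q+w_+\partial_0\partial_-Q+w_-\partial_0\partial_+Q>0,
\]
because each second derivative is a sum of terms $|ab'-a'b|^2$.

(2) By (1), the coordinate vectors of the $w_\alpha$ lie in $\Lambda_+(F)$. So $F$
stays positive when we start in $\Lambda_{++}(F)$ and increase these variables.
Letting all three tend to infinity gives $Q\ge0$, and letting two tend to infinity
gives $w_\alpha Q\ge\partial_\alpha Q$. The projection of $\Lambda_{++}(F)$ to the
$y$-space is open and convex and contains $(1,1,0)$. As $Q\ge0$ on it, it lies in
$\interior\Lor$.
\end{proof}

Near the boundary of $\Lor$, part (2) forces $b\approx az/u$. A gate thus performs
approximate multiplications, and the degree of $F$ does not depend on the number of
gates. We now connect the gates by linear equations.

Fix $0<r\le1/(2k)$. For $0\le i\le k$ set
\[
r_i=r^{8^{k+1-i}},\qquad R_i=\prod_{i<j\le k}r_j,\qquad\text{so that}\quad
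r_i=r^8R_i^7 .
\]
We also use the constants
\[
\delta_i=\prod_{1\le j<i}r_j^3\quad(1\le i\le k+1),\qquad
\theta_i=R_i^4\prod_{1\le j<i}r_j^2\quad(1\le i\le k),\qquad \kappa=R_0^8 .
\]
Adjoin variables $\xi_1,\dots,\xi_k,h_+,h_-$, and a vector $c\in\RR^k$ for each
gate. The form $F$ does not depend on them. Impose
\begin{equation}\label{eq:scale}
\begin{gathered}
z_j=\delta_j\xi_j,\qquad v=\sum_j\delta_j^2\xi_j,\qquad
b_j=\delta_jc_j\ \text{ for each gate},\\
w_0=4k^2u,\qquad w_+=4k^2\kappa h_+,\qquad w_-=4k^2h_- .
\end{gathered}
\end{equation}
Write $\xi=(u,\xi_1,\dots,\xi_k)$, and denote a gate by $p=(a,c)$, with first
coordinate $a(p)$. For $\sigma\in\{+,-\}$ define linear forms on $\RR^{1+k}$ by
\[
\pi_j^+(a,c)=c_j,\qquad \pi_j^-(a,c)=a-c_j,\qquad
q_j^\sigma=\pi_j^\sigma+r_j^2\,\pi_j^{-\sigma}.
\]
Under \eqref{eq:scale} we have
\begin{equation}\label{eq:Q}
Q=\sum_j\delta_j^2\,\pi_j^+(\xi)\,\pi_j^-(\xi).
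\end{equation}

For each pair $(\sigma,i)\in\{+,-\}\times\{1,\dots,k\}$, take new gates
$p_1,\dots,p_{i-1}$ in $G_0$ and $p'_1,\dots,p'_i$ in $G_\sigma$. With the
abbreviations
\[
s_i=\pi_i^\sigma(\xi),\qquad s'_i=\pi_i^\sigma(p'_i),\qquad
s_j=q_j^\sigma(p_j),\qquad s'_j=q_j^{-\sigma}(p'_j)\qquad(j<i),
\]
impose
\begin{equation}\label{eq:chain}
a(p_j)=s_{j+1},\qquad a(p'_j)=s'_{j+1}\qquad(j<i),\qquad s'_1=\theta_is_1 .
\end{equation}
Each $G_\alpha$ has at most $k^2$ gates, so the total number of variables is
$N=O(k^3)$. Let $V\subset\RR^N$ be the subspace defined by \eqref{eq:scale} and
\eqref{eq:chain}.

For $\beta\in\{-,+\}^k$ put
\[
t_\beta=\prod_{\beta_j=+}r_j^8,\qquad
T_i^\sigma(\beta)=R_i^4\prod_{j<i,\ \beta_j\ne\sigma}r_j^4 .
\]
Order the words $\beta$ lexicographically, with $-$ before $+$, and write
$t_1,\dots,t_{2^k}$ for the numbers $t_\beta$ in this order. Two consecutive words
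have the form
\begin{equation}\label{eq:words}
\beta=(\beta_1,\dots,\beta_{m-1},-,+,\dots,+),\qquad
\beta'=(\beta_1,\dots,\beta_{m-1},+,-,\dots,-),
\end{equation}
and $t_{\beta'}/t_\beta=(r_m/R_m)^8$. Hence
\begin{equation}\label{eq:sep}
t_1=1,\qquad t_{\nu+1}\le r^{64}t_\nu,\qquad t_{2^k}=\kappa .
\end{equation}

\begin{lemma}\label{lem:points}
The subspace $V$ contains a point $e_V\in\Lambda_{++}(F)$ with $h_+>0$. For each
$\nu$ it contains a point $x_\nu\in\Lambda_+(F)$ with
$(h_+,u,h_-)=(1,t_\nu,t_\nu^2)$ and all coordinates in $[0,4k^2]$.
\end{lemma}

\begin{proof}
Take $u=1$ and $\xi_j\in[0,1]$, and make every gate a multiple of $\xi$. For each
$(\sigma,i)$, the first two groups of equations in \eqref{eq:chain} determine these
multiples from $A=a(p'_i)\ge0$. They give $a(p_j)\in[0,1]$ and $a(p'_j)\in[0,A]$.
The last equation holds if $\pi_i^\sigma(\xi)=0$, or if
\begin{equation}\label{eq:A}
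A=\theta_i\prod_{j<i}\frac{q_j^\sigma(\xi)}{q_j^{-\sigma}(\xi)} .
\end{equation}
Since $b=az$ in each gate, $E_\alpha=\sum_{G_\alpha}a^2$ whenever $Q>0$.

For $e_V$, choose $\xi_j=1/2$, $A=\theta_i\le1$ and $w_\pm=4k^2$. Then $Q>0$ and
$E_\alpha/w_\alpha\le1/4$, so Lemma~\ref{lem:quintic}(1) applies.

Given $\beta$, choose $\xi_j=1$ if $\beta_j=+$ and $\xi_j=0$ otherwise. Take $A=0$
if $\beta_i\ne\sigma$. If $\beta_i=\sigma$, use \eqref{eq:A}, which gives
$A=T_i^\sigma(\beta)$. Then $A^2\le\kappa/t_\beta$ for $\sigma=+$ and
$A^2\le t_\beta$ for $\sigma=-$. With $h_+=1/t_\beta$ and $h_-=t_\beta$ we get
$\sum_{G_\alpha}a^2\le w_\alpha/4$ for all $\alpha$. Here $Q=0$, and any increase
of $v$ moves the point into $\Lambda_{++}(F)$. So the point lies in $\Lambda_+(F)$.
Multiplying it by $t_\beta$ gives $x_\nu$.
\end{proof}

The points $x_\nu$ project to the vertices of a polygon inscribed in the parabola
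$h_-=u^2$. We now show that the edge inequalities of this polygon hold on the whole
cone, up to a factor $O(k^2)$.

The equations \eqref{eq:chain} compare $\sqrt{w_\sigma}$ with the threshold
$T_i^\sigma(\beta)$, which depends on the earlier digits. If $\sqrt{w_\sigma}$ is
well below it, the $i$-th digit is forced to be $-\sigma$. This makes $Q$ smaller,
and so makes the gates accurate enough for the next digit.

\begin{proposition}\label{prop:edges}
Let $C=6400k^2$. For $1\le\nu<2^k$, every point of $V\cap\Lambda_+(F)$ satisfies
\begin{equation}\label{eq:edge}
u\le C\,(t_{\nu+1}h_++h_-/t_\nu).
\end{equation}
\end{proposition}

\begin{proof}
Since $V$ meets $\Lambda_{++}(F)$, it suffices to consider a point of
$V\cap\Lambda_{++}(F)$ with $u=1$. Put $\rho=\sqrt Q$. By
Lemma~\ref{lem:quintic}(2) and \eqref{energy}, every gate $p\in G_\alpha$ satisfies
\begin{equation}\label{eq:gate}
|a(p)|\le\sqrt{w_\alpha},\qquad
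|\phi(p)-a(p)\phi(\xi)|\le\sqrt{w_\alpha}\,\rho/\delta_j
\quad\text{for }\phi\in\{\pi_j^\pm,q_j^\pm\}.
\end{equation}
Let $\beta,\beta'$ as in \eqref{eq:words} be the words with indices $\nu,\nu+1$,
and write $T_i^\sigma=T_i^\sigma(\beta)$. Then $(T_m^+)^2=\kappa/t_{\nu+1}$ and
$(T_m^-)^2=t_\nu$. Suppose that \eqref{eq:edge} fails. As $h_\pm\ge0$, this gives
\begin{equation}\label{eq:small}
\sqrt{w_\sigma}\le T_m^\sigma/40\qquad\text{for both signs }\sigma .
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
|\pi_j^{-\beta_j}(\xi)|\le r\,\delta_{k+1}\,\rho/\delta_j^2\qquad(1\le j<m),
\end{equation}
and then obtain a contradiction at the index $m$. So let $1\le i\le m$, and assume
\eqref{eq:ind} for all $j<i$.

\smallskip
\emph{Step 1: the earlier digits are accurate.} We have
$\pi_j^+(\xi)+\pi_j^-(\xi)=1$, and $\lambda(1-\lambda)\le\min(|\lambda|,1/4)$ for
real $\lambda$. Thus \eqref{eq:Q} yields
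\[
\rho^2\le kr\,\delta_{k+1}\rho+\tfrac14\sum_{j\ge i}\delta_j^2
\le\tfrac12\delta_i\rho+\tfrac12\delta_i^2 .
\]
Hence $\chi:=\rho/\delta_i\le1$. For $j<i$, the right side of \eqref{eq:ind} is then
at most $r(\delta_{j+1}/\delta_j)^2\le r\,r_j^2$. So $q_j^\sigma(\xi)$ equals, with
relative error at most $r$, the number $1$ if $\sigma=\beta_j$ and the number
$r_j^2$ otherwise. Since $kr\le1/2$, a product of at most $k$ such factors is within
a factor two of its nominal value. With $\Pi^\sigma=\prod_{j<i}q_j^\sigma(\xi)$ we
obtain, for both signs and all $j<i$,
\begin{equation}\label{eq:prod}
\theta_i\frac{\Pi^\sigma}{\Pi^{-\sigma}}\ge\frac{T_i^\sigma}{4},\qquad
\delta_j\prod_{j\le j'<i}q_{j'}^\sigma(\xi)
\ge\frac{\delta_j}2\prod_{j\le j'<i}r_{j'}^2\ge\frac{\delta_i}{2r_{i-1}} .
\end{equation}

\smallskip
\emph{Step 2: the two chains.} Fix a sign $\sigma$ for which
$\eta:=\sqrt{w_\sigma}/T_i^\sigma\le1/40$, and consider the gates of the pair
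$(\sigma,i)$. As $\sqrt{w_0}=2k$, equations \eqref{eq:chain} and \eqref{eq:gate}
give
\[
|s_j-q_j^\sigma(\xi)s_{j+1}|\le2k\rho/\delta_j\qquad(j<i).
\]
Divide by $\prod_{j\le j'<i}q^\sigma_{j'}(\xi)$ and sum over $j$. The differences
telescope, and \eqref{eq:prod} gives the first of the estimates
\[
|s_1/\Pi^\sigma-s_i|\le4k^2r_{i-1}\chi,\qquad
|s'_1/\Pi^{-\sigma}-s'_i|\le2kr_{i-1}\sqrt{w_\sigma}\,\chi\le\sqrt{w_\sigma}\,\chi .
\]
The second is proved in the same way. Applied to $p'_i$, \eqref{eq:gate} also gives
$|s'_i|\le\sqrt{w_\sigma}\,(|s_i|+\chi)$. Now $s'_1=\theta_is_1$ and
\eqref{eq:prod} imply
\[
|s_i|\le4k^2r_{i-1}\chi+4\eta\,(|s_i|+2\chi).
\]
We have $4\eta\le1/2$ and $8k^2r_{i-1}\le2r^6R_{i-1}^7\le rR_{i-1}^3/4$. Therefore
\begin{equation}\label{eq:key}
|\pi_i^\sigma(\xi)|=|s_i|\le\bigl(16\eta+\tfrac14rR_{i-1}^3\bigr)\chi .
\end{equation}

\smallskip
\emph{Step 3: conclusion.} If $i<m$, take $\sigma=-\beta_i$. The product defining
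$T_m^\sigma$ then contains the factor $r_i^4$. By \eqref{eq:small},
\[
40\eta\le T_m^\sigma/T_i^\sigma\le r_i^4/R_i^4=r^8R_{i-1}^3\le1 .
\]
So \eqref{eq:key} applies and gives $|\pi_i^\sigma(\xi)|\le rR_{i-1}^3\chi$. Since
$R_{i-1}^3=\delta_{k+1}/\delta_i$, this is \eqref{eq:ind} for $j=i$.

If $i=m$, then \eqref{eq:key} applies to both signs by \eqref{eq:small}. It gives
$|\pi_m^\pm(\xi)|\le2/5+1/16<1/2$, which contradicts
$\pi_m^+(\xi)+\pi_m^-(\xi)=1$.
\end{proof}

\section{Hyperbolic programming}\label{sec:HP}

A $\gamma$-central trajectory must come within a factor $\gamma$ of every vertex of
the polygon, and between two vertices it must move far from the parabola. We use
twice the estimate $4C\le r^{-9}$, which follows from $r\le1/(2k)\le1/4$.

\begin{theorem}\label{thm:five}
Let $k\ge2$, $\gamma\ge1$ and $r=1/\max(2k,\lceil\gamma\rceil)$. There is a
hyperbolic program of degree five in $O(k^3)$ variables, with rational data, that
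has the following property. Every $\gamma$-central trajectory made of arcs of order
$D$ that leads from gap at least $1$ to gap at most $r^{8^{k+2}}$ has at least
$2^k/(D+1)^4$ arcs.
\end{theorem}

\begin{proof}
In Problem~\eqref{HP}, take $f=F|_V$, $e=e_V$, $h=h_+$ and $\ell=h_-$. We have
$\ell\ge0$ on the cone, and there is a feasible point whose only nonzero coordinates
are $h_+$ and $w_+$. So $\ell^*=0$. On a sublevel set, $u$ is bounded by
\eqref{eq:edge}. At its interior points, the ratios $\xi_j/u$ are bounded because
$Q>0$, and the gates are bounded because $E_\alpha\le w_\alpha$. Thus the sublevel
sets are bounded.

Let $x$ be $\gamma$-central. If $\ell(x)=t_\nu^2$, comparison with $x_\nu$ gives
$u\ge rt_\nu$, so $u^2\ge r^2\ell$. If $\ell(x)=t_\nu t_{\nu+1}$, then
\eqref{eq:edge} gives $u\le2Ct_{\nu+1}$, so $u^2\le r^{46}\ell$ by \eqref{eq:sep}.
Hence $u^2-r^4\ell$ alternates in sign at $2^{k+1}-1$ levels, which decrease from
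$1$ to $\kappa^2\ge r^{8^{k+2}}$. Lemma~\ref{lem:count} finishes the proof.
\end{proof}

The constants in this program have exponentially many digits. Semidefinite programs
can generate such numbers by repeated squaring \cite{PK,TV}, using one block for each
operation. To keep the degree bounded, we enforce all operations through one exact
penalty of degree four.

\begin{lemma}\label{lem:penalty}
Let $g=g_1+g_2\colon\RR^n\to\RR^{n'}$, with $g_1$ affine and $g_2$ homogeneous
quadratic, and suppose $|g_2(X)|\le L|X|^2$ for all $X$. Then the quartic form
\[
P(x_0,o,X)=(x_0o-L|X|^2)^2-|x_0^2\,g(X/x_0)|^2
\]
is hyperbolic, with a cone whose section by $x_0=1$ is
$\{o\ge L|X|^2+|g(X)|\}$.
\end{lemma}

\begin{proof}
First replace $x_0g_1(X/x_0)$ by a new vector of variables $Y$. The resulting form
$P_0$ is $x_0^2$ times the Lorentz form $o^2-|Y|^2$, evaluated at
\[
(o,Y)-x_0^{-1}\bigl(L|X|^2,-g_2(X)\bigr).
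\]
If $X,Y$ are real and $x_0,o$ have positive imaginary parts, the imaginary part of
this vector is interior to the Lorentz cone. So $P_0$ is hyperbolic with respect to
$(x_0,o,X,Y)=(1,1,0,0)$. The set
\[
\{x_0>0,\ \ o>L|X|^2/x_0+|Y+g_2(X)/x_0|\}
\]
is the connected component of $\{x_0>0,\ P_0\ne0\}$ containing that point. By
convexity it equals $\Lambda_{++}(P_0)\cap\{x_0>0\}$. Now restrict to the subspace
$Y=x_0g_1(X/x_0)$, which meets this set.
\end{proof}

From now on let $r=\epsilon^{2^k}$, where $1/\epsilon\ge2k$ is an integer to be
chosen. Write the equations \eqref{eq:scale} and \eqref{eq:chain} as $Mx=0$. We need
Proposition~\ref{prop:edges} for points that satisfy them only approximately.

\begin{lemma}\label{lem:robust}
There is an absolute integer $c_0\ge1$ such that, with $\zeta=\epsilon^{2^{c_0k}}$,
\[
u\le C\,(t_{\nu+1}h_++h_-/t_\nu)+|Mx|/\zeta
\qquad\text{for all }x\in\Lambda_+(F),\ 1\le\nu<2^k .
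\]
\end{lemma}

\begin{proof}
Call a quantity \emph{moderate} if it is at most $\epsilon^{-2^{O(k)}}$, with an
absolute implied constant. Sums and products of $k^{O(1)}$ such quantities are
moderate. The entries of $M$ and $e_V$ are rational, with moderate absolute values
and a moderate common denominator.

The product of the squares of the nonzero singular values of an integer matrix is a
positive integer. Hence the orthogonal projection $x'$ of $x$ to $V$ satisfies
$|x-x'|\le H_1|Mx|$ with $H_1$ moderate. Also $1/F(e_V)$ is moderate, and so is
$|\nabla F|$ on the unit ball around $e_V$. So $\Lambda_+(F)$ contains a ball of
radius $1/H_2$ around $e_V$, with $H_2$ moderate. Therefore
\[
x''=x'+H_2|x-x'|\,e_V\in V\cap\Lambda_+(F).
\]
The point $x''$ satisfies \eqref{eq:edge}, whose coefficients are moderate, and
$|x-x''|$ is at most a moderate multiple of $|Mx|$.
\end{proof}

\begin{theorem}\label{thm:nine}
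There is an absolute constant $c_1$ with the following property. For every $k\ge2$
there is a hyperbolic program of degree nine in $O(k^3)$ variables, with integer data
$f,e,h,\ell$ whose coefficients have absolute value at most $k^{c_1}$, such that for
all $\gamma\le2^{2^k}$, every $\gamma$-central trajectory made of arcs of order $D$
that leads from gap at least $2^{-2^k}$ to gap at most $2^{-2^{c_1k}}$ has at least
$2^k/(D+1)^4$ arcs.
\end{theorem}

\begin{proof}
\emph{The program.} Each entry of $M$ is a combination of powers of $\epsilon$ with
integer coefficients of size $O(k^2)$. Only $O(k)$ different exponents occur. They
are of size $2^{O(k)}$ and do not depend on $\epsilon$. By binary powering there is a
sequence of length $S=O(k^2)$,
\[
\omega^*_1=\epsilon,\qquad \omega^*_j=\omega^*_{j'}\omega^*_{j''}\quad(j',j''<j),
\qquad \omega^*_S=\zeta,
\]
that contains all those powers with positive exponent. Thus $M=M(\omega^*)$ for a
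matrix $M(\omega)$ that is affine in new variables $\omega\in\RR^S$ and has integer
coefficients of size $O(k^2)$. For $X=(\omega,x)$ put
\[
g(X)=\bigl(\omega_1-\epsilon,\ \ (\omega_j-\omega_{j'}\omega_{j''})_{j\ge2},\ \
M(\omega)x,\ \ \omega_Sh_-\bigr).
\]
Its quadratic part $g_2$ does not depend on $\epsilon$, and $|g_2(X)|\le L|X|^2$ for
a positive integer $L=k^{O(1)}$. The symmetric bilinear map associated with $g_2$ then
also has norm at most $L$. We choose the integer $1/\epsilon=k^{O(1)}$ so that
\[
1/\epsilon\ge\max\bigl(2k,\ 16L\sqrt{S+1},\ 1+16k^4LN\bigr).
\]
With $P$ from Lemma~\ref{lem:penalty}, take $f=\epsilon^{-2}PF$, $h=x_0$ and $\ell=o$.
The form $f$ has degree nine and integer coefficients of size $k^{O(1)}$. It is
hyperbolic with respect to the point with $x_0=1$, $\omega=0$, $x=e_F$ and $o$ a
sufficiently large integer of size $k^{O(1)}$. The program is
\begin{equation}\label{HP9}
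\boxed{\ \min\ o\quad\text{s.t.}\quad x\in\Lambda_+(F),\quad
o\ge L|X|^2+|g(X)|\ }
\end{equation}
and its sublevel sets are bounded.

\smallskip
\emph{The penalty is exact.} The value $o^*=L|\omega^*|^2$ is attained at
$X=(\omega^*,0)$. Consider a feasible point with $o=o^*+\mu$ and $\mu\le\epsilon^2$.
Then $|X|^2\le(S+1)\epsilon^2$, so $|\omega|$, $|\omega^*|$ and $|x|$ are at most
$1/(16L)$. The first $S$ components of $g$ vanish at $\omega^*$, and therefore
\[
|g(X)|\ge|\omega-\omega^*|-L|\omega+\omega^*|\,|\omega-\omega^*|
\ge\tfrac78|\omega-\omega^*| .
\]
Similarly, $L|\omega|^2\ge o^*-\frac18|\omega-\omega^*|\ge o^*-\frac17|g(X)|$. It
follows that
\[
\mu\ge L|x|^2+\tfrac67|g(X)| .
\]
In particular $\mu\ge0$, so $o^*$ is the optimal value and $\mu$ is the gap. We also
get $|g(X)|\le7\mu/6$ and $|\omega-\omega^*|\le4\mu/3$. Replacing $\omega$ by
$\omega^*$ changes $(M(\omega)x,\omega_Sh_-)$ by at most
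$2L|x|\,|\omega-\omega^*|\le\mu/6$. Hence
\begin{equation}\label{eq:level}
|x|\le\sqrt\mu,\qquad |Mx|\le2\mu,\qquad \zeta|h_-|\le2\mu .
\end{equation}

\smallskip
\emph{Sign changes.} Consider the levels
\[
\mu_\nu=\zeta^2t_\nu^4/r\quad(1\le\nu\le2^k),\qquad
\mu'_\nu=\zeta^2t_\nu^2t_{\nu+1}^2\quad(1\le\nu<2^k).
\]
By \eqref{eq:sep} they satisfy $\mu_\nu>\mu'_\nu>\mu_{\nu+1}$. Since $\zeta\le r$,
the largest is at most $r\le\min(\epsilon^2,2^{-2^k})$. The smallest is
$\zeta^2\kappa^4/r\ge2^{-2^{O(k)}}$.

Take a feasible point with gap $\mu=\mu'_\nu$, and put
$s=\sqrt\mu=\zeta t_\nu t_{\nu+1}$. By \eqref{eq:level} we have $h_+\le s$, and both
$h_-$ and $|Mx|/\zeta$ are at most $2st_\nu t_{\nu+1}$. Lemma~\ref{lem:robust} gives
$u\le(3C+2)st_{\nu+1}\le r^{-9}st_{\nu+1}$. Thus
\[
\zeta^2u^4\le r^{-36}(t_{\nu+1}/t_\nu)^2\mu^3\le r^{92}\mu^3 .
\]

Now take a $\gamma$-central point with gap $\mu=\mu_\nu$, and put $s=\zeta t_\nu^2$.
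At $X=(\omega^*,sx_\nu)$ we have $|g(X)|=s^2$. This gives a feasible point with
$u=st_\nu$ and gap $s^2(1+L|x_\nu|^2)\le s^2/\epsilon\le\mu$. Since $\gamma\le1/r$,
our $\gamma$-central point has $u\ge rst_\nu$. Thus
\[
\zeta^2u^4\ge r^4s^6=r^7\mu^3 .
\]
So $\zeta^2u^4-r^8(o-o^*)^3$ alternates in sign at the $2^{k+1}-1$ levels, and
Lemma~\ref{lem:count} applies.
\end{proof}

The program \eqref{HP9} has bit size $k^{O(1)}$, even with $f$ written out in
monomials. For $D$ polynomial in this size, no polynomial in the bit size and in
$\log\log(1/\eps)$ bounds the number of arcs needed to reach gap $\eps$. In terms of
the number $n$ of variables, the number of arcs times their order must be
$2^{\Omega(n^{1/3})}$, while the central path itself achieves $2^{O(n)}$ by
Proposition~\ref{prop:bezout}.

\subsection{Examples}

The first example shows why these lower bounds do not follow from algebraic degrees.

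\begin{example}[Curved boundary]
Suppose $\Lambda'_+$ contains a ball of radius $\varrho\le1$ and lies in a ball of
radius $1$, both tangent to the level set of $\ell$ at the optimizer. Let $x$ be the
point on the inner normal at height $\mu\le\varrho/2$. A feasible $y$ of height at most
$\mu$ is within $\sqrt{2\mu}$ of the normal. With $\lambda=\sqrt{2/\varrho}$, the point
$x+(x-y)/\lambda$ has height in $[\mu,2\mu]$ and is within $\sqrt{\varrho\mu}$ of the
normal, so it lies in the small ball. Hence one segment of $(1+\lambda)$-central points
leads to the optimizer, however large the algebraic degree of that point may be.
\hfill$\blacksquare$
\end{example}

The other problem considered in \cite{NP} is to maximize the multiplicity on
$\Lambda'_+$, that is, the order of the root $t=0$ of $f(x+te)$. This problem is not
convex, and it is hard in fixed degree for a much simpler reason.

\begin{example}[Maximal multiplicity]
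We use a variant of the cubics of Saunderson \cite{Saunderson}. Let $z\in\RR^k$, let
$Y$ range over a subspace $W$ of symmetric matrices with the Frobenius norm, and put
\[
f=x_0^3-x_0\bigl(2|z|^2+|Y|^2\bigr)+2z^TYz .
\]
With $3\varrho^2=2|z|^2+|Y|^2$ and $\varrho\ge0$ we have
$|z^TYz|\le|z|^2|Y|\le\varrho^3$. So $f$ is hyperbolic in the direction of $x_0$. A
point with $x_0=1$ has multiplicity two exactly when $\varrho=z^TYz=1$, that is, when
$|z|=1$ and $Y=zz^T$. Such a point lies in the cone, as $f(x+te)=t^2(t+3)$. The
condition $zz^T\in W$ is an arbitrary system of homogeneous quadratic equations. The
system $z_i^2=z_j^2$, $(\sum a_iz_i)^2=0$ encodes the partition problem, so computing
the maximal multiplicity is NP-hard for cubics.
\hfill$\blacksquare$
\end{example}

\end{document}
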